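# Nonclosed convex constraints in quasiequilibrium problems and a cycle criterion for generalized games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider generalized games with finitely many players, compact convex strategy sets in Banach spaces, continuous costs that are quasiconvex in each player's own variable, lower semicontinuous constraint maps with nonempty convex values, and a closed feasible set. In infinite dimension, existence of equilibria has been obtained by requiring the constraint values to belong to Michael's class $\mathcal D$. We determine the players for which this is needed. Fix the strategy sets and the directed graph recording the strategies on which each constraint may depend. Then all such games have equilibria if and only if the requirement is imposed on every player lying on a directed cycle of players with infinite-dimensional strategy sets. The proof rests on a fixed point theorem in which the other constraints need not have continuous selections. It also yields an existence result for quasiequilibrium problems with a compact feasible set and the same block structure.

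*Keywords:* Quasiequilibrium problem; Generalized Nash equilibrium problem; Lower semicontinuity; Nonclosed convex values; Fixed point

## 1. Introduction

Many existence theorems in optimization and game theory are versions of Ky Fan's inequality [10] in which the constraint moves with the unknown. Given a convex set $C$, a set-valued map $K:C\rightrightarrows C$ and a function $f:C\times C\to\mathbb R$, the *quasiequilibrium problem* (QEP) asks for a point $\bar x$ with

$$\bar x\in K(\bar x)\quad\text{and}\quad f(\bar x,y)\ge 0\quad\text{for all } y\in K(\bar x).$$

A leading example is the generalized Nash equilibrium problem (GNEP), where the strategies available to a player depend on the choices of the others.

The classical theorems of Debreu [8] and Mosco [16] treat continuous constraint maps with closed values. Cubiotti [6] found that less is needed when $C$ is compact and finite dimensional: $K$ only has to be lower semicontinuous, with nonempty convex values and a closed set of fixed points. Cubiotti and Yao [7] passed to normed spaces for Hausdorff lower semicontinuous constraints whose values are closed and have interior points relative to the affine hull of the strategy set. Castellani and Giuli [4] recovered plain lower semicontinuity on compact convex subsets of separable Banach spaces, provided that all values belong to the class $\mathcal D$ of Michael [15].

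This class contains the closed convex sets, the finite-dimensional ones and those with nonempty interior. It does not contain such natural sets of strategies as the finitely supported lotteries in $\ell_1$ or the polynomials in $\mathcal C([0,1])$. The related infinite-dimensional theorems known to us also obtain continuous selections, either by restricting the values, as in [5,19], or by strengthening lower semicontinuity, as in [20]. With arbitrary convex values there may be no selection, even locally (Example 2.1), and no fixed point (Example 2.2).

Our purpose is to identify how much finite dimensionality Cubiotti's theorem needs. Fix compact convex strategy sets in Banach spaces, and draw an arc $j\to i$ when the constraint of player $i$ may depend on the strategy of player $j$. Call a player *critical* if it lies on a directed cycle whose strategy sets are all infinite dimensional. Consider the games with lower semicontinuous, nonempty convex-valued constraints that respect this graph, a closed feasible set, and continuous costs that are quasiconvex in each player's own variable. Theorem 3.5 says:

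> *All these games have an equilibrium if and only if values in $\mathcal D$ are required of every critical player.*

The costs may depend on all strategies and play no part in the criterion. For instance, no condition beyond convexity is needed on the values when at most one strategy set is infinite dimensional.

Sufficiency comes from a fixed point theorem (Theorem 3.2) and a result on QEPs with a compact feasible set (Theorem 3.3). There, all constraints may also depend on finitely many bounded continuous functions of the whole strategy vector, and the noncritical strategy sets need not be compact or complete. The simplest case reads as follows. If $C$ is a nonempty convex subset of a locally convex space, $T\subset\mathbb R^m$ is compact, $a:C\to T$ is continuous, and $\Phi:T\rightrightarrows C$ is lower semicontinuous with nonempty convex values, then $\Phi\circ a$ has a fixed point.

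In place of selections we use continuous maps whose graphs lie in a prescribed neighborhood of the graph of the constraint. The closest earlier tool is the theorem of Gutev and Valov [12, Theorem 1.2] on selections avoiding $Z_n$-sets, from which the simplest case above can be deduced when $C$ is a closed convex subset of a Banach space. Our construction by successive covers follows the method of Ancel [1] and Uspenskij [18]. What is added is an approximation property that survives two operations: passing through an arbitrary lower semicontinuous convex constraint, and solving an infinite-dimensional fixed point equation. Section 2 develops this property. Section 3 contains the existence results and their converse.

We end with some notation. Vector spaces are real and locally convex spaces are Hausdorff. A *polytope* is the convex hull of a nonempty finite set. A *polyhedron* is a finite union of polytopes in a finite-dimensional space; it has triangulations of arbitrarily small mesh. We write $\operatorname{cl}$, $\operatorname{gph}$ and $\operatorname{fix}$ for closure, graph and set of fixed points. A map $F$ is *lower semicontinuous* if $F^{-1}(\Omega)=\{s:F(s)\cap\Omega\ne\emptyset\}$ is open for every open set $\Omega$.

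An *inside point* of a closed convex set is a point of it that lies in no proper closed face. For a Banach space $\mathbb X$, the class $\mathcal D(\mathbb X)$ consists of the convex sets that contain all inside points of their closure.

## 2. Essential sets over a cube

We start with a lifting lemma. The set $\Gamma$ in it is arbitrary, and the maps to be lifted need not take any value in $\Gamma$. These two features allow the lemma to be iterated.

**Lemma 2.1.** *Let $\Gamma$ be a subset of a metrizable space $S$, let $D$ be a nonempty convex subset of a locally convex space, and let $F:\Gamma\rightrightarrows D$ be lower semicontinuous with nonempty convex values. Let $W$ be an open subset of $S\times D$ containing $\operatorname{gph}F$, and let $n\ge0$. Then there is an open set $W'\subseteq S$ containing $\Gamma$ with the following property. For every polyhedron $Z$ with $\dim Z\le n$ and every continuous $u:Z\to W'$, there is a continuous $h:Z\to D$ such that*

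$$(u(z),h(z))\in W\quad\text{for all } z\in Z.$$

**Proof.** By a *layer* on an open set $S'\supseteq\Gamma$ we mean an indexed family of pairs $(B,V)$ such that

- the sets $B$ are closed in $S'$, form a locally finite family in $S'$, and have interiors covering $S'$;
- each $V$ is convex and open in $D$, and $B\times V\subseteq W$.

Given finitely many layers on $S'$, a *transversal* $\sigma$ is a choice of at most one pair from each layer. Let $B_\sigma$ and $V_\sigma$ be the intersections of the chosen sets, with $B_\emptyset=S'$ and $V_\emptyset=D$. We claim that for each $k\ge0$ there are an open set $S'\supseteq\Gamma$ and $k$ layers on it such that every transversal satisfies

$$B_\sigma\ne\emptyset\ \Longrightarrow\ V_\sigma\neq\emptyset, \tag{1}$$

$$s\in\Gamma\cap B_\sigma\ \Longrightarrow\ F(s)\cap V_\sigma\ne\emptyset. \tag{2}$$

For $k=0$ take $S'=S$. Suppose that $k$ layers on $S'$ have been constructed, and fix $s\in\Gamma$. The set $\Sigma_s$ of transversals $\sigma$ with $s\in B_\sigma$ is finite and contains the empty transversal. By (2), choose $y_{s,\sigma}\in F(s)\cap V_\sigma$ for each $\sigma\in\Sigma_s$.

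The convex hull $P_s$ of these points is a compact subset of $F(s)$, so $\{s\}\times P_s\subseteq W$. By compactness there are an open neighborhood $O_s\subseteq S'$ of $s$ and an open convex neighborhood $\Omega$ of the origin such that

$$O_s\times V_s\subseteq W,\qquad\text{where } V_s=(P_s+\Omega)\cap D.$$

Using local finiteness and lower semicontinuity, shrink $O_s$ so that

- (a) $O_s$ misses every set $B$ of the existing layers that does not contain $s$;
- (b) $F(s')\cap V_\sigma\cap V_s\ne\emptyset$ for all $s'\in\Gamma\cap O_s$ and $\sigma\in\Sigma_s$.

The open set $S''=\bigcup_{s\in\Gamma}O_s$ is metrizable. Hence it has a locally finite open cover whose relative closures refine $\{O_s\}$. Pair each such closure $B$ with a set $V_s$ for which $B\subseteq O_s$. This is a new layer on $S''$. Restrict the old layers to $S''$, which preserves (1) and (2) for the old transversals.

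A new transversal consists of an old one $\sigma$ and a new pair $(B,V_s)$. If $s'\in B_\sigma\cap B$, then $s'\in O_s$, and (a) gives $\sigma\in\Sigma_s$. Thus $y_{s,\sigma}\in V_\sigma\cap V_s$, which is (1). If also $s'\in\Gamma$, then (b) gives (2). The claim follows.

Take $n+1$ layers, numbered $0,\dots,n$, and let $W'$ be the open set carrying them. Let $u:Z\to W'$ be given. Choose a triangulation of $Z$ and let $\mathcal T$ be its barycentric subdivision. Each vertex $v$ of $\mathcal T$ is the barycenter of a simplex of some dimension $k(v)\le n$, and the vertices of any simplex of $\mathcal T$ have distinct values of $k(v)$.

If the triangulation is fine enough, the Lebesgue number lemma provides for each $v$ a pair $(B_v,V_v)$ in layer $k(v)$ such that $u$ maps the closed star of $v$ into $B_v$. For a simplex $\tau$ of $\mathcal T$, the pairs attached to its vertices form a transversal, and all their sets $B_v$ contain $u(\tau)$. By (1), there is a point $c_\tau$ belonging to $V_v$ for every vertex $v$ of $\tau$.

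Let $h$ send the barycenter of each $\tau$ to $c_\tau$, and be affine on the simplices of the barycentric subdivision of $\mathcal T$. Such a simplex corresponds to a chain $\tau_0\subset\dots\subset\tau_l$. Take a vertex $v$ of $\tau_0$. The simplex lies in the closed star of $v$, and all the points $c_{\tau_j}$ lie in the convex set $V_v$. Therefore $(u,h)$ maps it into $B_v\times V_v\subseteq W$. □

For the next definition and the two results that follow it, fix a cube $T\subset\mathbb R^n$.

**Definition 2.1.** A continuous map $p:Z\to T$ is *stably universal* if, for every polytope $P$ and all continuous maps $b:Z\times P\to T$ and $c:Z\times P\to P$, there is $(z,v)\in Z\times P$ with

$$b(z,v)=p(z)\quad\text{and}\quad c(z,v)=v.$$

Let $Y$ be a topological space. A set $\Gamma\subseteq T\times Y$ is *essential* if, for every open set $W\supseteq\Gamma$, there are a polyhedron $Z$ with $\dim Z\le n$ and a continuous map $u:Z\to W$ whose $T$-component is stably universal.

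The first notion is a stable form of Holsztyński's universal maps [13]. Although the second is defined by approximation, it produces exact solutions without any closedness assumption.

**Lemma 2.2.**

(i) *If $Y$ is a singleton, then $T\times Y$ is essential.*

(ii) *If $\Gamma\subseteq T\times Y$ is essential and $a:Y\to T$ is continuous, then $a(y)=t$ for some $(t,y)\in\Gamma$.*

**Proof.** The identity of $T$ is stably universal by Brouwer's theorem on $T\times P$, which gives (i). If (ii) fails, then $W=\{(t,y):a(y)\ne t\}$ is an open set containing $\Gamma$. Take $u=(p,h):Z\to W$ with $p$ stably universal. Choosing $P$ to be a point and $b=a\circ h$, we find $z$ with $a(h(z))=p(z)$. This contradicts $u(z)\in W$. □

We now show that essential sets are preserved by the two operations mentioned in the Introduction. The second assertion is in the spirit of Browder's continuation theorem [3].

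**Theorem 2.1.** *Let $Y$ be metrizable, let $S=T\times Y$, and let $\Gamma\subseteq S$ be essential.*

(i) *If $D$ is a nonempty convex subset of a locally convex space and $F:\Gamma\rightrightarrows D$ is lower semicontinuous with nonempty convex values, then $\operatorname{gph}F$ is essential in $T\times(Y\times D)$.*

(ii) *If $D$ is a nonempty compact convex subset of a Banach space and $g:S\times D\to D$ is continuous, then*

$$\Gamma'=\{(s,y)\in\Gamma\times D: g(s,y)=y\}$$

*is essential in $T\times(Y\times D)$.*

**Proof.** (i) Given an open set $W\supseteq\operatorname{gph}F$, take $W'$ from Lemma 2.1 and then $u:Z\to W'$ from Definition 2.1. The lifted map $(u,h):Z\to W$ has the same $T$-component as $u$.

(ii) Let $W\supseteq\Gamma'$ be open and put

$$W'=\{s\in S:(s,y)\in W\text{ whenever } g(s,y)=y\}.$$

The complement of $W'$ is the projection of a closed set along the compact factor $D$. So $W'$ is open, and it contains $\Gamma$. Choose $u:Z\to W'$ as in Definition 2.1, with $T$-component $p$.

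The continuous function $\|g(u(z),y)-y\|$ does not vanish on the compact set $\{(z,y)\in Z\times D:(u(z),y)\notin W\}$. Hence there is $\varepsilon>0$ such that, on $Z\times D$,

$$\|g(u(z),y)-y\|<\varepsilon\ \Longrightarrow\ (u(z),y)\in W. \tag{3}$$

A Schauder projection gives a polytope $P\subseteq D$ and a continuous map $\kappa:D\to P$ with $\|\kappa(y)-y\|<\varepsilon/3$. After composing it with a homothety close to the identity, we may assume that its range lies in the relative interior of $P$.

Let $g_1$ be the piecewise affine interpolant of $(z,v)\mapsto\kappa(g(u(z),v))$ on a triangulation of $Z\times P$ so fine that the error is less than $\varepsilon/3$. The range of $g_1$ is a compact subset of the relative interior of $P$.

Let $d=\dim P$. The map $\psi(z,v)=v-g_1(z,v)$ takes values in the $d$-dimensional linear space parallel to $P$. The images of the simplices on which $\psi$ has rank less than $d$ form a nowhere dense subset of that space. Choose $w$ outside this subset, and so small that $g_2=g_1+w$ takes values in $P$ and

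$$\|g_2(z,v)-g(u(z),v)\|<\varepsilon\quad\text{on } Z\times P. \tag{4}$$

Put

$$Z'=\{(z,v)\in Z\times P:g_2(z,v)=v\}=\psi^{-1}(w).$$

Every simplex meeting $Z'$ has dimension at most $n+d$, and $\psi$ has rank $d$ on it. Thus $Z'$ is a finite union of polytopes of dimension at most $n$. By (3) and (4), the map $(z,v)\mapsto(u(z),v)$ sends $Z'$ into $W$.

It remains to check that $(z,v)\mapsto p(z)$ is stably universal on $Z'$. Let $P'$ be a polytope, and let $b:Z'\times P'\to T$ and $c:Z'\times P'\to P'$ be continuous. By Tietze's theorem followed by nearest point projections, extend both maps to $Z\times P\times P'$ with the same targets. Apply the stable universality of $p$ to the polytope $P\times P'$ and the maps $b$ and $(g_2,c)$. We obtain $(z,v,v')$ with

$$b(z,v,v')=p(z),\qquad g_2(z,v)=v,\qquad c(z,v,v')=v'.$$

The middle equality says that $(z,v)\in Z'$, and the other two are the required ones. □

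Two examples close the section. The first, a variant of [15, Example 6.2], shows that part (i) cannot be proved by taking a selection of $F$.

**Example 2.1.** Let $(r_k)$ be a dense sequence of distinct points of $[0,1]^n$, $n\ge1$. Let $D$ be the set of finitely supported $y\in\ell_2$ with $0\le y_k\le1/k$ for all $k$. Put $F(r_k)=\{y\in D:y_k=1/k\}$, and $F(t)=D$ at all other points. An open set meeting $D$ meets $F(t)$ for all but finitely many $t$, so $F$ is lower semicontinuous.

Suppose that $h$ is a continuous selection of $F$ on a nonempty open set $O$. For each $l$, the open set $\bigcup_{k\ge l}\{t\in O:h_k(t)>0\}$ is dense in $O$. By Baire's theorem, some $h(t)$ has infinitely many nonzero coordinates, which is impossible.

The second example shows what can fail when no finite-dimensional parameter is present. Its set $M_\infty$ is modeled on the convex $G_\delta$ sets used in [11] and [17, Section 2] to construct maps without continuous selections.

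**Example 2.2.** Let $\Delta_k$ be the simplex of probability vectors in $\mathbb R^k$, and give $M=\prod_{k\ge1}\Delta_k$ the product topology. Write $y_k=(y_{k,1},\dots,y_{k,k})$ for the $k$-th block of $y\in M$. For $z\in M$ define

$$L(z)=\{y\in M:\ y_{k,j}\le\max\{0,\,2-kz_{k,j}\}\text{ for all }k,j\},$$

and let

$$M_\infty=\Big\{y\in M:\ \sup_{k,j}\,k\,y_{k,j}=\infty\Big\}.$$

The set $M_\infty$ is convex, because all coordinates are nonnegative.

In each block some $z_{k,j}$ is at most $1/k$, and the corresponding bound is at least $1$. So $L$ has nonempty compact convex values, and its graph is closed. It is also lower semicontinuous. Indeed, given $y\in L(z)$ and $z'\in M$, truncate each block of $y$ at the bounds determined by $z'$, and give the lost mass to a coordinate whose bound is at least $1$. The resulting point of $L(z')$ tends to $y$ as $z'\to z$.

Replacing all but finitely many blocks of a point of $L(z)$ by admissible vertices shows that $M_\infty\cap L(z)$ is dense in $L(z)$. Hence $z\mapsto M_\infty\cap L(z)$ is lower semicontinuous with nonempty convex values.

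Finally, if $y\in L(z)$ and $y_k=z_k$, then $ky_{k,j}\le2$ for all $j$. Consequently

$$y\in L(z)\ \text{ and }\ y_k=z_k\text{ for all large }k\quad\Longrightarrow\quad y\notin M_\infty. \tag{5}$$

In particular, $z\mapsto M_\infty\cap L(z)$ has no fixed point.

## 3. The existence results

We use two known facts about the class $\mathcal D$.

**Theorem 3.1** (Michael [15, Theorem 3.1‴]). *A lower semicontinuous map from a metrizable space to a separable Banach space $\mathbb X$, with nonempty values in $\mathcal D(\mathbb X)$, has a continuous selection.*

**Lemma 3.1** (Castellani and Giuli [4, Lemma 2.2]). *The intersection of a member of $\mathcal D(\mathbb X)$ with an open convex subset of the Banach space $\mathbb X$ belongs to $\mathcal D(\mathbb X)$.*

When all values lie in a compact set, separability in Theorem 3.1 is no restriction, since one can pass to the closed linear span of that set.

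We work with the following data:

- a product $C=\prod_{i=1}^NC_i$ of nonempty convex subsets of locally convex spaces $\mathbb X_i$, with points $\mathbf x=(x^1,\dots,x^N)$;
- a directed graph $G$ on $\{1,\dots,N\}$, where loops are allowed and count as cycles;
- a compact set $T\subset\mathbb R^m$ and a continuous map $a:C\to T$.

Put

$$E_i=T\times\prod_{j\to i}C_j,\qquad \pi_i(\mathbf x)=\big(a(\mathbf x),(x^j)_{j\to i}\big)\in E_i.$$

Given maps $\Phi_i:E_i\rightrightarrows C_i$, the constraint map is

$$K(\mathbf x)=\prod_{i=1}^NK_i(\mathbf x),\qquad K_i(\mathbf x)=\Phi_i(\pi_i(\mathbf x)). \tag{6}$$

Thus $G$ only has to record the dependence that does not pass through $a$. The set $T$ may be a singleton.

**Definition 3.1.** An index $i$ is *small* if $C_i$ is compact and finite dimensional. It is *critical* if it lies on a directed cycle of $G$ that contains no small index.

Our assumptions are the following.

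- **(A1)** Each $\Phi_i$ is lower semicontinuous with nonempty convex values.
- **(A2)** $C_j$ is metrizable whenever an arc leaves $j$.
- **(A3)** For each critical $i$, the space $\mathbb X_i$ is a Banach space, $C_i$ is compact, and the values of $\Phi_i$ belong to $\mathcal D(\mathbb X_i)$.

Assumption (A2) is automatic in normed spaces, and it makes every $E_i$ metrizable.

**Theorem 3.2.** *Under (A1)–(A3), the map $K$ in (6) has a fixed point.*

**Proof.** Let $J$ be the set of small indices. Replace $T$ by $T\times\prod_{j\in J}C_j$ and $a$ by $\mathbf x\mapsto(a(\mathbf x),(x^j)_{j\in J})$. Let each $\Phi_i$ read the variables $x^j$, $j\in J$, from the new parameter, and delete all arcs leaving $J$. The map $K$ is unchanged, and every index that still lies on a cycle is critical.

Next enlarge $T$ to a cube, setting $\Phi_i=C_i$ at the added parameter values. Since the old parameter set is closed, (A1)–(A3) still hold.

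Divide the indices into groups as follows. Those from which no arc leaves, if there are any, form the last group. The others are grouped into the strongly connected components of the graph. Order the groups so that each arc stays in its group or goes to a later one.

Let $D_1,\dots,D_r$ be the products of the sets $C_i$ over the groups, and let $Y_k=D_1\times\dots\times D_k$, with $Y_0$ a singleton. We identify $Y_r$ with $C$. By (A2), the spaces $Y_0,\dots,Y_{r-1}$ are metrizable.

We construct essential sets $\Gamma_k\subseteq T\times Y_k$ whose points satisfy

$$x^i\in\Phi_i\big(t,(x^j)_{j\to i}\big) \tag{7}$$

for every $i$ in the first $k$ groups. By Lemma 2.2(i) we can take $\Gamma_0=T\times Y_0$. Suppose that $\Gamma_{k-1}$ is given.

If no arc has both ends in group $k$, the product of the maps $\Phi_i$ in this group is a lower semicontinuous map $\Gamma_{k-1}\rightrightarrows D_k$ with nonempty convex values. Let $\Gamma_k$ be its graph, which is essential by Theorem 2.1(i).

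Otherwise each index in group $k$ lies on a cycle and is therefore critical. By (A3) and Theorem 3.1, each $\Phi_i$ in the group has a continuous selection on $E_i$. Together these selections define a continuous map $g:T\times Y_{k-1}\times D_k\to D_k$. The set

$$\Gamma_k=\{(s,y)\in\Gamma_{k-1}\times D_k:g(s,y)=y\}$$

satisfies (7) and is essential by Theorem 2.1(ii).

Finally, Lemma 2.2(ii) gives $(t,\mathbf x)\in\Gamma_r$ with $a(\mathbf x)=t$. By (7), $\mathbf x\in K(\mathbf x)$. □

In the following two cases there is no critical index: the graph is a single vertex without arcs in the first, and a cycle through a small index in the second.

**Corollary 3.1.**

(i) *Let $C$ be a nonempty convex subset of a locally convex space, $T\subset\mathbb R^m$ compact, and $a:C\to T$ continuous. If $\Phi:T\rightrightarrows C$ is lower semicontinuous with nonempty convex values, then $\Phi\circ a$ has a fixed point.*

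(ii) *Let $C_1,\dots,C_N$ be nonempty metrizable convex subsets of locally convex spaces, with $C_1$ compact and finite dimensional, and put $C_{N+1}=C_1$. If the maps $F_i:C_i\rightrightarrows C_{i+1}$ are lower semicontinuous with nonempty convex values, then $F_N\circ\dots\circ F_1$ has a fixed point.*

Part (ii) is a lower semicontinuous counterpart of the fixed point theorem for compositions of Kakutani maps [14]. Example 2.2, with $T=C=M$ and $a$ the identity, shows that in part (i) the set $T$ cannot be an arbitrary compact metrizable convex set.

We turn to the QEP. It costs nothing to state the result for the closure of the feasible set, and this form will give approximate equilibria that are exactly feasible.

**Theorem 3.3.** *Assume (A1)–(A3), and suppose that the closure $A$ of $\operatorname{fix}K$ in $C$ is compact. Let $f:C\times C\to\mathbb R$ satisfy the following conditions:*

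- *$f(\mathbf x,\mathbf x)\ge0$ for every $\mathbf x\in A$;*
- *$\{\mathbf y\in C:f(\mathbf x,\mathbf y)<0\}$ is convex for every $\mathbf x\in A$;*
- *$\{(\mathbf x,\mathbf y)\in A\times C:f(\mathbf x,\mathbf y)<0\}$ is open in $A\times C$.*

*Then there is $\bar{\mathbf x}\in A$ such that $f(\bar{\mathbf x},\mathbf y)\ge0$ for all $\mathbf y\in K(\bar{\mathbf x})$. If $\operatorname{fix}K$ is closed, then $\bar{\mathbf x}$ solves the QEP.*

**Proof.** The set $A$ is nonempty by Theorem 3.2. Suppose that for each $\mathbf x\in A$ there is $\mathbf y\in K(\mathbf x)$ with $f(\mathbf x,\mathbf y)<0$. Choose an open neighborhood $U$ of $\mathbf x$ in $C$ and open convex neighborhoods $V_i$ of $y^i$ in $\mathbb X_i$ such that

$$f<0\quad\text{on}\quad (U\cap A)\times\prod_{i=1}^N(C_i\cap V_i). \tag{8}$$

The set $\Phi_i^{-1}(V_i)$ is an open neighborhood of $\pi_i(\mathbf x)$. Take a continuous function $\chi_i:E_i\to[0,1]$ that equals $1$ near $\pi_i(\mathbf x)$ and whose closed support lies in $\Phi_i^{-1}(V_i)$. Shrink $U$ so that $\chi_i\circ\pi_i=1$ on $U$ for all $i$. By complete regularity, there is a continuous $\mu:C\to[0,2]$ that equals $2$ at $\mathbf x$ and vanishes outside $U$.

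Finitely many of the sets $\{\mu>1\}$ cover $A$. Denote the corresponding objects by $U^l,V_i^l,\chi_i^l,\mu_l$, for $l=1,\dots,q$, and put

$$\lambda_l=\frac{\mu_l}{\max\{1,\mu_1+\dots+\mu_q\}}.$$

Then $\lambda=(\lambda_1,\dots,\lambda_q)$ maps $C$ continuously into $\Lambda=\{\xi\in\mathbb R_+^q:\sum_l\xi_l\le1\}$, and $\sum_l\lambda_l=1$ on $A$.

For $(\xi,s)\in\Lambda\times E_i$ define

$$\Psi_i(\xi,s)=\Big(1-\sum_l\xi_l\chi_i^l(s)\Big)\Phi_i(s)+\sum_l\xi_l\chi_i^l(s)\big(\Phi_i(s)\cap V_i^l\big), \tag{9}$$

where terms with coefficient zero are omitted. This is a nonempty convex subset of $\Phi_i(s)$.

The map $\Psi_i$ is lower semicontinuous. Indeed, if $s$ is outside the support of $\chi_i^l$, the $l$-th term is absent near $s$. If $s$ is in that support, then $\Phi_i\cap V_i^l$ is lower semicontinuous and nonempty valued near $s$. So locally $\Psi_i$ is a linear combination, with continuous coefficients, of lower semicontinuous maps with nonempty values.

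Let $i$ be critical. By Theorem 3.1 and Lemma 3.1, there are continuous selections of $\Phi_i$ on $E_i$ and of $\Phi_i\cap V_i^l$ on $\Phi_i^{-1}(V_i^l)$. Combining them with the coefficients in (9) gives a continuous selection of $\Psi_i$. For critical $i$ we replace $\Psi_i$ by this selection, whose values are singletons and hence belong to $\mathcal D(\mathbb X_i)$.

Now apply Theorem 3.2 with the same graph, the parameter map $(a,\lambda):C\to T\times\Lambda$, and the maps $\Psi_i$. We obtain $\mathbf x$ with

$$x^i\in\Psi_i\big(\lambda(\mathbf x),\pi_i(\mathbf x)\big)\subseteq K_i(\mathbf x)\quad\text{for all } i.$$

In particular $\mathbf x\in A$, so $\sum_l\lambda_l(\mathbf x)=1$. Whenever $\lambda_l(\mathbf x)>0$, we have $\mathbf x\in U^l$ and $\chi_i^l(\pi_i(\mathbf x))=1$ for all $i$. The coefficients in (9) are therefore the same for every $i$, and the first one is zero. Hence

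$$\mathbf x=\sum_{l:\ \lambda_l(\mathbf x)>0}\lambda_l(\mathbf x)\,\mathbf y_l\qquad\text{with}\quad \mathbf y_l\in\prod_{i=1}^N(C_i\cap V_i^l).$$

By (8), $f(\mathbf x,\mathbf y_l)<0$ for these $l$. Convexity of the level set gives $f(\mathbf x,\mathbf x)<0$, a contradiction. □

The last two conditions on $f$ hold when $f$ is upper semicontinuous and quasiconvex in its second variable. The set $A$ is compact whenever $C$ is.

We now regard the indices as players. Player $i$ chooses $x^i\in K_i(\mathbf x)$ and has a cost $\theta_i:C\to\mathbb R$. Write $(y^i,\mathbf x^{-i})$ for the vector obtained from $\mathbf x$ by replacing $x^i$ with $y^i$. The points of $\operatorname{fix}K$ are called *feasible*. For $\varepsilon\ge0$, an *$\varepsilon$-equilibrium* is a feasible point $\mathbf x$ such that

$$\theta_i(\mathbf x)\le\theta_i(y^i,\mathbf x^{-i})+\varepsilon\quad\text{for all } i\text{ and all } y^i\in K_i(\mathbf x). \tag{10}$$

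An *equilibrium* is a $0$-equilibrium. In the usual GNEP the map $K_i$ does not depend on $x^i$, but the next result does not need this.

**Theorem 3.4.** *Assume (A1)–(A3), and suppose that the closure $A$ of $\operatorname{fix}K$ in $C$ is compact. Let each $\theta_i$ be continuous, with $\theta_i(\cdot,\mathbf x^{-i})$ quasiconvex for every $\mathbf x\in A$.*

(i) *If $\operatorname{fix}K$ is closed, the game has an equilibrium.*

(ii) *If $C$ is compact and each map $\mathbf x\mapsto\operatorname{cl}K_i(\mathbf x)$ has a closed graph, the game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

**Proof.** We first show that some $\bar{\mathbf x}\in A$ satisfies (10) with $\varepsilon=0$, using a reduction to one player in the manner of Borglin and Keiding [2]. If there is no such point, the sets

$$O_i=\{\mathbf x\in A:\ \theta_i(y^i,\mathbf x^{-i})<\theta_i(\mathbf x)\text{ for some }y^i\in K_i(\mathbf x)\}$$

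cover $A$. They are open in $A$, because $K_i$ is lower semicontinuous and $\theta_i$ is continuous. Choose closed sets $A_i\subseteq O_i$ that still cover $A$. For $\mathbf x\in A$ put

$$f(\mathbf x,\mathbf y)=\max_{i:\ \mathbf x\in A_i}\big[\theta_i(y^i,\mathbf x^{-i})-\theta_i(\mathbf x)\big],$$

and put $f(\mathbf x,\mathbf y)=0$ for $\mathbf x\notin A$.

Then $f(\mathbf x,\mathbf x)=0$ and $f(\mathbf x,\cdot)$ is quasiconvex. Moreover $f$ is upper semicontinuous on $A\times C$, since points sufficiently near $\mathbf x$ belong only to sets $A_i$ that contain $\mathbf x$. However, each $\mathbf x\in A$ admits $\mathbf y\in K(\mathbf x)$ with $f(\mathbf x,\mathbf y)<0$, because $A_i\subseteq O_i$. This contradicts Theorem 3.3, so $\bar{\mathbf x}$ exists and (i) follows.

For (ii), consider the set of all $\mathbf x\in C$ such that

$$\theta_i(\mathbf x)<\theta_i(y^i,\mathbf x^{-i})+\varepsilon\quad\text{for all } i\text{ and all } y^i\in\operatorname{cl}K_i(\mathbf x).$$

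Its complement is a finite union of projections of compact sets, so it is open. It contains $\bar{\mathbf x}$ and therefore meets $\operatorname{fix}K$. □

Part (ii) covers the situation in which continuous compact convex constraints are given, but the players can implement only a dense convex part of each constraint set.

We come to the converse. Fix nonempty compact convex subsets $C_1,\dots,C_N$ of Banach spaces $\mathbb X_1,\dots,\mathbb X_N$, a directed graph $G$ without loops, and a set $R$ of players. A player is now critical exactly when it lies on a directed cycle whose strategy sets are all infinite dimensional. Call a GNEP on these strategy sets a *$(G,R)$-game* if

- each $K_i$ is lower semicontinuous, has nonempty convex values, and depends only on the strategies $x^j$ with $j\to i$;
- the values of $K_i$ belong to $\mathcal D(\mathbb X_i)$ for $i\in R$;
- each $\theta_i$ is continuous, and quasiconvex in $x^i$.

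**Theorem 3.5.** *For such $C_1,\dots,C_N$, $G$ and $R$, the following statements are equivalent.*

(a) *$R$ contains every critical player.*

(b) *Every $(G,R)$-game has a feasible point.*

(c) *Every $(G,R)$-game with a nonempty closed feasible set has an equilibrium.*

(d) *Every $(G,R)$-game in which the maps $\mathbf x\mapsto\operatorname{cl}K_i(\mathbf x)$ have closed graphs has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

*If (a) fails, the counterexamples can be chosen with linear costs and with all constraints but one continuous and single valued. The remaining constraint is the intersection of a fixed convex set with a continuous map having compact convex values.*

**Proof.** Under (a), every $(G,R)$-game satisfies (A1)–(A3) with $T$ a singleton. So (b), (c) and (d) follow from Theorems 3.2 and 3.4.

Suppose that (a) fails. After renumbering, $1\notin R$ and $G$ has a cycle $1\to2\to\dots\to r\to1$ with $C_1,\dots,C_r$ infinite dimensional.

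*Step 1: affine copies of a cube.* Fix $i\le r$. The space $H=\bigcup_{c>0}c(C_i-C_i)$ is an infinite-dimensional linear subspace of $\mathbb X_i$. We choose $e_k\in H$ and $e_k^*\in\mathbb X_i^*$ with $\langle e_k^*,e_l\rangle=\delta_{kl}$ by induction: take $e_k\neq0$ in the kernels of the earlier functionals, and then obtain $e_k^*$ from the Hahn–Banach theorem. After rescaling, there are $v_k\in C_i$ with $v_k+e_k\in C_i$. The formula

$$\iota_i(t)=\sum_{k\ge1}2^{-k}(v_k+t_ke_k)$$

defines a continuous affine map $\iota_i:[0,1]^{\mathbb N}\to C_i$. It is an embedding, because

$$t_k=2^k\langle e_k^*,\iota_i(t)-\iota_i(0)\rangle. \tag{11}$$

*Step 2: a cone over Example 2.2.* With $M$, $M_\infty$ and $L$ as in that example, and with $\tau\in\{0,1\}$, put

$$\widehat M=\{(s,sy):0\le s\le1,\ y\in M\},\qquad \widehat M_\infty=\{(s,sy):0\le s\le1,\ y\in M_\infty\},$$

$$\widehat L_\tau(z)=\{(s,sy):\tau\le s\le1,\ y\in L(z)\}.$$

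All these sets are convex. The map $\widehat L_\tau$ is lower semicontinuous with compact graph, and $\widehat M_\infty\cap\widehat L_\tau(z)$ is dense in $\widehat L_\tau(z)$ for every $z\in M$.

Enumerating the coordinates, we regard $\widehat M$ as a compact convex subset of $[0,1]^{\mathbb N}$. By Dugundji's theorem [9], a continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously to the whole metric space, with the same target. So there are continuous maps $\rho_i:C_i\to\widehat M$ with $\rho_i(\iota_i(\omega))=\omega$ for all $\omega\in\widehat M$.

Let $\beta_k$ be the barycenter of $\Delta_k$, and define a continuous map $\zeta:\widehat M\to M$ blockwise by

$$\zeta_k(s,w)=\frac{w_k+\max\{0,\,1/k-s\}\,\beta_k}{\max\{s,\,1/k\}}.$$

Then

$$\zeta_k(s,sy)=y_k\quad\text{whenever } s\ge1/k. \tag{12}$$

*Step 3: the games.* Put

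$$K_1(\mathbf x)=\iota_1(\widehat M_\infty)\cap\iota_1\big(\widehat L_\tau(\zeta(\rho_r(x^r)))\big),\qquad K_{i+1}(\mathbf x)=\{\iota_{i+1}(\rho_i(x^i))\}\quad(1\le i<r),$$

and let $K_i$ be a constant singleton for $i>r$. These maps respect $G$ and are lower semicontinuous with nonempty convex values. Their pointwise closures have closed graphs, and only $K_1$ can have values outside $\mathcal D$.

By (11), there is $x^*\in\mathbb X_1^*$ with $\langle x^*,\iota_1(s,w)-\iota_1(0)\rangle=s$ on $\widehat M$. Let $\theta_1(\mathbf x)=-\langle x^*,x^1\rangle$, and let all other costs be zero. For each $\tau$ this defines a $(G,R)$-game.

If $\mathbf x$ is feasible, then $x^1=\iota_1(\omega)$ for some $\omega=(s,sy)\in\widehat M$. Following the cycle gives $x^i=\iota_i(\omega)$ for all $i\le r$, and then

$$\omega\in\widehat M_\infty\cap\widehat L_\tau(\zeta(\omega)).$$

If $s>0$, this means that $y\in M_\infty\cap L(\zeta(\omega))$, which is impossible by (5) and (12). Hence $\omega=0$.

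For $\tau=1$ there is therefore no feasible point, and (b) and (d) fail. For $\tau=0$ there is exactly one feasible point, the one corresponding to $\omega=0$. At that point player 1 can move to a strategy with $s=1$ and lower its cost by $1$. So (c) fails. □

We finish by comparing these results with the earlier ones. For $N=1$, a loop and a singleton $T$, Theorem 3.3 contains [4, Theorem 3.3]. For $N=1$ and no arc, it applies in every locally convex space, with no condition on the nonempty values beyond convexity.

Theorem 3.4 contains [4, Theorem 3.4], with quasiconvex costs in place of convex ones. Theorem 3.5, applied to the complete graph, settles the status of the hypothesis on $\mathcal D$ in that result: it is superfluous if at most one strategy set is infinite dimensional, and otherwise it cannot be omitted for any of the infinite-dimensional players. When all strategy sets are finite dimensional no player is critical, and we recover the compact case of Cubiotti's theorem [6].

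The necessity in Theorem 3.5 concerns the whole class of $(G,R)$-games; an individual game may have an equilibrium although (a) fails. Also, our equilibrium results require the feasible set to have compact closure, so they do not contain the theorem of Cubiotti and Yao [7], where compactness is replaced by coercivity under stronger assumptions on the constraints.
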